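\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\BetaD}{\mathsf{Beta}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}

\title{A Short Proof of the Lower Bound\\ for Differentially Private Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Choosing $k$ nearly best items out of $d$ under differential privacy takes $\Omega(\sqrt{k}\log(d/k))$ samples. Steinke and Ullman deduced this from a general lower bound for populations with beta-distributed means. The core of their proof is a fingerprinting lemma, obtained by differentiating the algorithm's expected output and integrating by parts, one column at a time.

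We prove their general theorem, for all parameters and with a slightly better constant, in about half a page. The fingerprinting lemma and the reduction to single columns are replaced by one application of Bayes' rule, and the only fact used about a beta density is its mean. We also shorten the derivations of the bounds for top-$k$ selection and multiple hypothesis testing.
\end{abstract}

\section{Introduction}

This note concerns the amount of data needed for private selection. An algorithm receives $n$ independent samples from a distribution on $\zo^d$ with unknown mean $p$, and has to name $k$ coordinates on which $p$ is nearly as large as possible. Each sample belongs to one person, and the algorithm must be differentially private \cite{DMNS06}.

For constant error per coordinate, $O(\log d)$ samples are enough when privacy is not required. The exponential mechanism \cite{MT07}, run $k$ times, needs about $\sqrt k\log d$. Steinke and Ullman \cite{SU17} showed that the extra factor cannot be avoided. We will obtain their result in the following form.

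\begin{thm}[see Corollary \ref{cor:topk}]\label{thm:topk}
Let $n,d,k\in\N$ with $d\ge 16k$, and let $M:(\zo^d)^n\to\zo^d$ be a $(1,\frac1{10n})$-differentially private algorithm whose output always has exactly $k$ ones. Suppose that, for every $p\in[0,1]^d$, when the rows of $X$ are drawn from the product distribution with mean $p$,
\[
\E\ip{M(X)}{p}\ \ge\ \max_{|s|=k}\sum_{j\in s}p^j-\frac k{10}.
\]
Then $n\ge\frac14\sqrt k\,\log_4\frac{d}{4k}$.
\end{thm}

\subsection{Techniques}

The main theorem of \cite{SU17} is the general statement below, and our purpose is to give it a simpler proof. Write $h=(\frac12,\dots,\frac12)\in\mathbb R^d$. In the \emph{beta model} with parameter $\beta$, the coordinates of $P\in[0,1]^d$ are drawn independently from $\BetaD(\beta,\beta)$. Given $P$, the dataset $X\in(\zo^d)^n$ has independent entries, and $X_i^j$ has mean $P^j$.

\begin{thm}[Main Lower Bound; {\cite[Theorem 3]{SU17}}]\label{thm:main}
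Let $\beta,\gamma,k>0$ and $n,d\in\N$, and draw $(P,X)$ from the beta model. If $M:(\zo^d)^n\to[-1,1]^d$ is $(1,\frac{\beta\gamma k}{nd})$-differentially private and
\[
\E\|M(X)\|_2^2=k,\qquad \E\ip{M(X)}{P-h}\ge\gamma k,
\]
then $n\ge\gamma\beta\sqrt k$.
\end{thm}

\subsubsection*{Overview of the Analysis}

As in \cite{SU17}, we estimate in two ways the expectation of
\[
Z=\sum_{i=1}^n\ip{M(X)}{X_i-P},
\]
which measures how much better the output does on the sample than on the population. Privacy limits each summand to $O(\sqrt k)$ in expectation. The harder half of their proof shows that accuracy forces $\E Z\ge2\beta\gamma k$.

Steinke and Ullman motivate this half by the conjugacy of the beta prior: a column with a high sample mean tends to have a somewhat lower population mean. They offer this only as intuition, treating a selected column as a typical column with a high sample mean, and then give a different proof. The intuition does leave something out, since whether a column is selected depends on all the other columns and on the coins of $M$.

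Our observation is that this difficulty disappears if we condition on the \emph{whole dataset}. Once $X$ is known, the output says nothing more about $P$. So $P$ may be replaced by its posterior mean in any expected inner product with $M(X)$. That posterior mean is an affine function of $\sum_iX_i$, and the resulting equation, rearranged, is already the required formula for $\E Z$.

This one step replaces Lemmas 9, 10 and 11 of \cite{SU17}, namely the derivative identity, the integration by parts, and the reduction from $M$ to a function of one column. We never need to know how the output of $M$ varies with $P$.

\subsection{Relationship to Previous Proofs}

Fingerprinting was brought to differential privacy by Bun, Ullman and Vadhan \cite{BUV14} and streamlined by Dwork et al.\ \cite{DSSUV15}. The prior, the statistic $Z$, the plan of bounding it from both sides, and the conjugacy heuristic are all taken from \cite{SU17}. Our privacy step is the standard one. We sharpen it by a factor of two using the familiar fact that $\E W_+=\frac12\E|W|$ for centered $W$, which is used in the same way in \cite[Appendix E.2]{Ban26}. The beta fingerprinting lemma has since been extended to sparse data \cite{VHADLR25}, and a recent treatment still proves it through integration by parts \cite[Appendix B]{Yue26}.

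Conditioning on the data is not a new idea either. That a posterior is unaffected by data-dependent selection is a classical point in Bayesian statistics \cite{Daw94}. Analyses of fingerprinting codes fix the symbol counts of a column and then integrate over its bias \cite{Tar03,SKC08}. The closest work is that of Narayanan \cite{Nar23}, who replaces the parameter by its posterior mean under an inverse Wishart prior to prove lower bounds for Gaussian covariance estimation. There the substitution leaves an error term to be estimated, whereas here it gives an identity. Gaucher et al.\ \cite{GLSUZ26} describe a Bayesian form of the lower bound for Gaussian means as folklore, and use posterior calculations for the problem of selecting large variances. Our contribution is to show that this idea gives a complete and very short proof of Theorem \ref{thm:main}. We know of no earlier proof of the theorem along these lines.

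Feldman, Lyu and Talwar \cite{FLT26} recently found another route to the selection bound. It combines the Gaussian strong data processing inequality, its tensorization, a lower bound on the information in an accurate selection, and an upper bound on the information revealed by a private algorithm. Their method also covers memorization and replicability, which ours does not. It uses a different prior, so it does not give Theorem \ref{thm:main} as stated. We need none of those four ingredients.

\section{Preliminaries}

\subsection{Notation}

Subscripts index rows and superscripts index columns. We write $t_+=\max\{t,0\}$, and $\log$ without a base is the natural logarithm. Expectations are over all randomness, including the coins of the algorithm, which are independent of everything else. Numbered results of \cite{SU17} refer to its first arXiv version.

\subsection{Differential Privacy}

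\begin{defn}[\cite{DMNS06}]
A randomized algorithm $M$ is $(\eps,\delta)$-differentially private if $\PP[M(x)\in R]\le e^\eps\,\PP[M(x')\in R]+\delta$ for all measurable $R$ and all datasets $x,x'$ that agree outside one row.
\end{defn}

Let $\phi$ be a measurable map from outputs to $[0,\Delta]$. Taking $R=\{\phi>t\}$ and integrating over $t\in[0,\Delta]$ gives
\begin{equation}\label{eq:dp}
\E\,\phi(M(x))\le e^\eps\,\E\,\phi(M(x'))+\Delta\delta .
\end{equation}

\subsection{Beta Distributions}

For $a,b>0$, the distribution $\BetaD(a,b)$ has density proportional to $p^{a-1}(1-p)^{b-1}$ on $(0,1)$. Its mean is $a/(a+b)$. (Indeed, $(a-(a+b)p)\,p^{a-1}(1-p)^{b-1}$ is the derivative of $p^a(1-p)^b$, so it integrates to zero.)

\section{Proof of the Main Lower Bound (Theorem \ref{thm:main})}

Draw $(P,X)$ from the beta model. Let $M$ be an $(\eps,\delta)$-differentially private algorithm whose outputs are vectors in $\mathbb R^d$ of $\ell_1$ norm at most $\Delta$. Put
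\[
k=\E\|M(X)\|_2^2,\qquad Z_i=\ip{M(X)}{X_i-P},\qquad Z=\sum_{i=1}^nZ_i .
\]

\subsection{Upper Bound from Privacy}

\begin{lem}\label{lem:upper}
For every $i$, we have $\E Z_i\le\frac14e^\eps\sqrt k+\Delta\delta$.
\end{lem}

\begin{proof}
Form $X'$ from $X$ by redrawing row $i$ with the same $P$, and let $W=\ip{M(X')}{X_i-P}$. Given $P$ and $M(X')$, the entries of $X_i-P$ are independent and centered, with variance at most $\frac14$. Since $X'$ is distributed as $X$, we get $\E W=0$ and $\E W^2\le k/4$. Hence $\E W_+=\frac12\E|W|\le\frac14\sqrt k$.

Now fix $P,X,X'$, apply \eqref{eq:dp} to $\phi(m)=\ip{m}{X_i-P}_+\in[0,\Delta]$, and average. This gives $\E Z_i\le\E (Z_i)_+\le e^\eps\,\E W_++\Delta\delta$.
\end{proof}

\subsection{Lower Bound from Bayes' Rule}

\begin{lem}\label{lem:lower}
$\E Z=2\beta\,\E\ip{M(X)}{P-h}$.
\end{lem}

\begin{proof}
Let $S=\sum_iX_i$. By Bayes' rule, the density of $P$ given $X$ is proportional to $\prod_j(p^j)^{\beta+S^j-1}(1-p^j)^{\beta+n-S^j-1}$. This is a product of beta densities, with mean $(S+2\beta h)/(n+2\beta)$. Since $M(X)$ and $P$ are independent given $X$,
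\[
\E\ip{M(X)}{S+2\beta h}=\E\ip{M(X)}{(n+2\beta)P}.
\]
Subtract $\E\ip{M(X)}{nP+2\beta h}$ from both sides.
\end{proof}

\subsection{Combining the Bounds}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\eps=1$, $\Delta=d$ and $\delta=\frac{\beta\gamma k}{nd}$. Accuracy and the two lemmas give
\[
2\beta\gamma k\ \le\ \E Z\ \le\ \frac e4\,n\sqrt k+\beta\gamma k .
\]
Therefore $n\ge\frac4e\,\gamma\beta\sqrt k\ge\gamma\beta\sqrt k$.
\end{proof}

\paragraph{A Remark on the Constant.}
The proof of \cite[Lemma 8]{SU17} bounds $Z_i$ by half the $\ell_1$ norm of the output, although $|X_i^j-P^j|$ can be close to $1$. With the full norm, the calculation there yields $n\ge\frac2e\gamma\beta\sqrt k$. The factor of two saved in Lemma \ref{lem:upper} confirms the constant that Steinke and Ullman state.

\section{Using the Lower Bound}

The main theorem is now proved. To make the route to selection complete, we also derive the two applications of \cite{SU17}, following their outline. Both need the prior to produce enough large means. A change of scale shows this, in place of the differential inequality in \cite[Lemma 6]{SU17}.

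Throughout this section $n,d,k\in\N$, and $(P,X)$ is drawn from the beta model with
\begin{equation}\label{eq:beta}
1\le\beta\le\log_4\frac d{4k}.
\end{equation}
This forces $d\ge16k$. Since $\log4<2$, it allows every $\beta$ from $1$ to $1+\frac12\log\frac d{16k}$.

\begin{lem}\label{lem:tail}
For every $j$, we have $\PP[P^j\ge\frac78]\ge 2k/d$.
\end{lem}

\begin{proof}
The density $f$ of $P^j$ is symmetric about $\frac12$, and $f(p/4)\ge4^{1-\beta}f(p)$ because $\beta\ge1$. So
\[
\PP[P^j\ge\tfrac78]=\PP[P^j\le\tfrac18]=\frac14\int_0^{1/2}f(p/4)\,\mathrm dp\ \ge\ \frac{4^{-\beta}}2\ \ge\ \frac{2k}d.\qedhere
\]
\end{proof}

\subsection{Application to Top-$k$ Selection}

\begin{cor}\label{cor:topk}
Let $M:(\zo^d)^n\to\zo^d$ be $(1,\frac1{10n})$-differentially private and always output exactly $k$ ones. If
\[
\E\ip{M(X)}{P}\ \ge\ \E\max_{|s|=k}\sum_{j\in s}P^j-\frac k{10},
\]
then $n\ge\frac14\beta\sqrt k$.
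\end{cor}

\begin{proof}
Choose $k$ disjoint blocks of $\lfloor d/k\rfloor\ge\frac{15d}{16k}$ columns each. By Lemma \ref{lem:tail}, each block contains a mean of at least $\frac78$ with probability at least $1-e^{-15/8}$. Taking the best column of every block shows that the expected maximum is at least $\frac78(1-e^{-15/8})k\ge0.74k$. Thus $\E\ip{M(X)}{P-h}\ge0.14k$. Lemmas \ref{lem:upper} and \ref{lem:lower}, with $\Delta=k$, give
\[
0.28\,\beta k\le\frac e4\,n\sqrt k+\frac k{10}.
\]
As $\beta\ge1$, it follows that $n\ge\frac{0.72}{e}\beta\sqrt k\ge\frac14\beta\sqrt k$.
\end{proof}

Theorem \ref{thm:topk} follows by taking $\beta=\log_4\frac d{4k}$ and averaging its hypothesis over $P$. The choice $\beta=1+\frac12\log\frac{d}{\max\{16k,224\}}$ recovers \cite[Corollary 13]{SU17}, with the constant $\frac18$ in place of $\frac1{14}$ and with $\delta=\frac1{10n}$ in place of $\frac1{nd}$.

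\subsection{Application to Testing Many Hypotheses}

\begin{cor}\label{cor:mht}
Let $M:(\zo^d)^n\to\zo^d$ be $(1,\frac1{8nd})$-differentially private. If, for every $j$,
\[
\PP\big[M(X)^j=1\bigm|P^j\le\tfrac{11}{16}\big]\le\frac k{16d}
\quad\text{and}\quad
\PP\big[M(X)^j=1\bigm|P^j\ge\tfrac78\big]\ge\frac{15}{16},
\]
then $n\ge\frac18\beta\sqrt k$.
\end{cor}

\begin{proof}
Let $K=\E\|M(X)\|_2^2=\sum_j\PP[M(X)^j=1]$. Lemma \ref{lem:tail} and the second hypothesis give $K\ge k$. Multiply the inequality $P^j-\frac12\ge\frac3{16}-\mathbf 1[P^j\le\frac{11}{16}]$ by $M(X)^j$, sum over $j$, and take expectations. By the first hypothesis,
\[
\E\ip{M(X)}{P-h}\ge\frac{3K}{16}-\frac k{16}\ge\frac K8 .
\]
Since $\beta K\ge1$, Theorem \ref{thm:main} applies with $\gamma=\frac18$ and with $K$ in the role of $k$.
\end{proof}

The choice $\beta=1+\frac12\log\frac d{16k}$ recovers \cite[Corollary 14]{SU17}.

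\end{document}
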